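\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\H{\mathcal{H}}
\def\F{\mathfrak{F}}
\def\G{\mathfrak{G}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Proposition}
\newtheorem{corollary}{Corollary}
\newcounter{remark}\newcounter{example}
\newenvironment{remark}{\par\medskip\refstepcounter{remark}\textbf{Remark \theremark.} }{\par\medskip}
\newenvironment{example}{\par\medskip\refstepcounter{example}\textbf{Example \theexample.} }{\par\medskip}

\begin{document}

\title{The Chebyshev radius of a quantum channel and its two-use and entanglement-assisted capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov showed that a channel whose $d$-dimensional outputs lie in a trace distance ball of radius $r$ has Holevo capacity at most $r\log d$ plus a term that depends only on $r$ and vanishes with it. We study how far this bound extends when entanglement is used.

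For $r\leq d^{-1/2}$ the largest Holevo capacity of two uses of such a channel is of order $r\log d+dr^2$. The largest ratio of the two-use to the one-use Holevo capacity in output dimension $d$ is of order $d$. For all $r\leq1$ the largest entanglement-assisted capacity is $2\log(1+rd)+O(1)$.

For channels into an $\ell$-mode oscillator with bounded output energy, the known one-use order $r\log(1/r)$ becomes $r\log(1/r)+r^{2/(\ell+1)}$ for two uses and $r^{1/(\ell+1)}$ with entanglement assistance. It follows that Shirokov's finite-dimensional bound, and his energy-constrained bound for $\ell\geq2$, fail for the classical capacity by polynomially large factors.
\end{abstract}

\section{Introduction and preliminaries}

A channel whose outputs are all close to one state should carry little information. A natural measure of this closeness is the Chebyshev radius of the output set,
$$
r_\Phi=\tfrac12\inf_\sigma\sup_\rho\|\Phi(\rho)-\sigma\|_1,
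$$
where $\rho$ and $\sigma$ run over the states of the input and output systems. Shirokov proved \cite[Pr.3]{Sh} that the Holevo capacity of a channel with output dimension $d$ satisfies\footnote{We use the numbering of the arXiv version of \cite{Sh}. Logarithms are natural.}
\begin{equation}\label{Sh-1}
C_\chi(\Phi)\leq r_\Phi\log d+g(r_\Phi),\qquad g(x)=(1+x)\log(1+x)-x\log x.
\end{equation}
He also obtained an energy-constrained version \cite[Pr.4]{Sh}, which for a channel into a multi-mode oscillator is of order $r_\Phi\log(1/r_\Phi)$. The underlying estimates for ensembles were later refined in \cite{Sh+}.

These bounds concern non-entangled encodings. We ask what must be added to them when the inputs of different uses are entangled with each other or with the receiver.

The Holevo capacity is not additive \cite{Has}. Wang \cite{Wang} recently obtained unbounded additivity gaps, as well as channels with $C_\chi(\Phi)\to0$ and $C_\chi(\Phi\otimes\Phi)\to\infty$; see also \cite{SG}. The lower bound given in \cite{Wang} for the ratio $C_\chi(\Phi\otimes\Phi)/C_\chi(\Phi)$ is of order $\log d$. Randomizing maps \cite{HLSW} show that a small radius is compatible with a large entanglement-assisted capacity $\Cea$. In the other direction, $\Phi$ is within $O(dr_\Phi)$ of a constant channel in the diamond norm. So the continuity bounds of \cite{LS,CHI} estimate its capacities by $O(dr_\Phi\log(1/r_\Phi))$ for $r_\Phi\leq1/d$, and give no information for larger radii.

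We prove that the additivity gap of two finite-dimensional channels $\Phi$ and $\Psi$ is $O(\log(1+dr_\Phi r_\Psi))$, where $d$ is the smaller output dimension. Combining this estimate and its variants with matching examples, we find the following orders of the largest capacity among channels with $r_\Phi\leq r$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & output dimension $d\geq2$ & $\ell$ modes, fixed energy, $r\leq\frac12$\\ \hline
$C_\chi(\Phi)$ & $r\log d$ & $r\log(1/r)$\\
$C_\chi(\Phi\otimes\Phi)$ & $r\log d+dr^2$, if $r\leq d^{-1/2}$ & $r\log(1/r)+r^{2/(\ell+1)}$\\
$\Cea(\Phi)$ & $\log(1+rd)$ & $r^{1/(\ell+1)}$
\end{tabular}
\end{center}

The first row follows from \cite{Aud,Sh}, and the other two are proved here. In particular, the radius forces the two-use capacity to vanish as $d\to\infty$ exactly when $r=o(d^{-1/2})$. We also show that the largest value of $C_\chi(\Phi\otimes\Phi)/C_\chi(\Phi)$ is of order $d$.

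The classical capacity $C$ satisfies
\begin{equation}\label{sandwich}
\tfrac12C_\chi(\Phi\otimes\Phi)\leq C(\Phi)\leq\Cea(\Phi).
\end{equation}
Hence $C$ can exceed the right hand side of (\ref{Sh-1}) by a factor of order $\sqrt d/\log d$, and for $\ell\geq2$ modes it obeys only a H\"older bound in $r$. We do not determine the exact order of $C$.\medskip

All Hilbert spaces are separable. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\Phi^*$ for the dual of a channel $\Phi$. The von Neumann entropy is $H(\rho)$ and the relative entropy is $H(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. The latter is also used for positive operators with equal traces. The Holevo quantity of an ensemble with average state $\bar\rho$ is $\chi(\{p_i,\rho_i\})=\sum_ip_iH(\rho_i\|\bar\rho)$. For a channel $\Phi:A\to B$ we have \cite{BSST,Hol}
$$
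C_\chi(\Phi)=\sup_{\{p_i,\rho_i\}}\chi(\{p_i,\Phi(\rho_i)\}),\qquad \Cea(\Phi)=\sup_{\rho_{AR}}I(B\!:\!R)_{\Phi\otimes\id_R(\rho)},
$$
where $I(B\!:\!R)_\omega=H(\omega\|\omega_B\otimes\omega_R)$.

The letter $c$ denotes positive constants that may change from line to line, and $f\asymp h$ means that $f/h$ lies between two such constants. They are absolute, except in statements about oscillators, where they may depend on the oscillator and on the energy bound. We use the functions
$$
L(z)=2\log\max\{1,z\}+4\min\{1,z\},\qquad F(p,x)=4p\log(1+x/p),
$$
with $F(0,x)=0$. Note that $L(z)\leq4z$. The function $F$ is nondecreasing in both arguments. It is concave and homogeneous of degree one, hence superadditive. Since $\theta\log(1+u)\leq\log(1+u^\theta)\leq u^\theta$, we have
\begin{equation}\label{F-theta}
F(p,x)\leq4\theta^{-1}p^{1-\theta}x^\theta,\qquad 0<\theta\leq1.
\end{equation}

We need two known inequalities. The first is the noncommutative little Grothendieck inequality of Pisier and Haagerup \cite{Ha85,Pis}: if $T$ is a bounded linear map from a $C^*$-algebra to a Hilbert space, then every finite family $\{Y_i\}$ satisfies
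\begin{equation}\label{GT}
\textstyle\sum_i\|T(Y_i)\|^2\leq\|T\|^2\left(\|\sum_iY_i^*Y_i\|+\|\sum_iY_iY_i^*\|\right).
\end{equation}

The second (cf.\ \cite{GR}) concerns a matrix $\tau=\mathrm{diag}(\mu_s)>0$ and a traceless Hermitian matrix $Y$ with $\tau+Y\geq0$:
\begin{equation}\label{BKM}
H(\tau+Y\|\tau)\leq\sum_{s,t}|Y_{st}|^2\,\frac{\log\mu_s-\log\mu_t}{\mu_s-\mu_t},
\end{equation}
where the fraction means $1/\mu_s$ if $\mu_s=\mu_t$. Indeed, by operator concavity $\log(\tau+Y)-\log\tau$ is at most the derivative of the logarithm at $\tau$ in the direction $Y$. Taking the trace against $\tau+Y$ gives (\ref{BKM}), and the case of singular $\tau+Y$ follows by continuity.

We will combine (\ref{BKM}) with the scalar inequality
\begin{equation}\label{scalar}
\alpha\beta\,\frac{\log\alpha-\log\beta}{\alpha-\beta}\leq2\beta\log\bigl(1+\sqrt{\alpha/\beta}\bigr),\qquad\alpha,\beta>0.
\end{equation}
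With $z=\sqrt{\alpha/\beta}$ it reads $\frac{z^2\log z}{z^2-1}\leq\log(1+z)$. For $w>1$ we have $\frac{\log w}{w^2-1}\leq\frac1{w+1}\leq\log(1+1/w)$. If $z<1$, take $w=1/z$. If $z>1$, take $w=z$ and add $\log z$ to both sides.

\section{Estimates for the output of a product channel}

Let $\Phi:A\to B$ and $\Psi:A'\to B'$ be channels, $\rho$ a state of $AA'$ and $\omega=\Phi\otimes\Psi(\rho)$. Fix a spectral decomposition
$$
\omega_B=\sum_{a\geq0}\lambda_a|a\rangle\langle a|,\qquad\lambda_0\geq\lambda_1\geq\dots>0,
$$
and put
$$
P_a=|a\rangle\langle a|\otimes I_{B'},\qquad\Delta(\omega)=\sum_aP_a\omega P_a,\qquad\delta(\omega)=H(\omega\|\Delta(\omega)).
$$
If $\omega_B$ has finite rank, we set $\lambda_a=0$ and $P_a=0$ for the remaining integers $a$. The quantity $\delta(\omega)$ is the entropy produced by measuring $B$ in the eigenbasis of $\omega_B$, known as the diagonal discord \cite{LTL}. We first bound it in terms of $r_\Phi r_\Psi$ and then show that it controls the gain from entanglement.

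\subsection{The entropy produced by dephasing}

The first lemma bounds the trace norm of a part of the correlation operator $X=\omega-\omega_B\otimes\omega_{B'}$. When $G$ contains all pairs, it is a form of the comparison between global and local distinguishability due to Corr\^ea, Lami and Palazuelos \cite{CLP}. We need the improvement for sparse $G$.

\begin{lemma}\label{pattern}
Let $G$ be a finite set of pairs $(a,b)$. Assume that each of the two coordinates takes at most $n$ values on $G$, and takes each value at most $m$ times. Then
$$
\Bigl\|\sum_{(a,b)\in G}P_aXP_b\Bigr\|_1\leq32\,r_\Phi r_\Psi\sqrt{mn}.
$$
\end{lemma}

\emph{Proof.} For bounded operators $Y$ on $\H_B$ and $Z$ on $\H_{B'}$ define the Hilbert--Schmidt operators
$$
S(Y)=\rho^{1/2}\bigl([\Phi^*(Y)-\Tr Y\omega_B]\otimes I\bigr),\quad T(Z)=\bigl(I\otimes[\Psi^*(Z)-\Tr Z\omega_{B'}]\bigr)\rho^{1/2}.
$$
Then $\Tr X(Y\otimes Z)=\Tr S(Y)T(Z)$. If $Y$ is Hermitian, $\|S(Y)\|_2$ is the standard deviation of $\Phi^*(Y)$ in the state $\rho_A$. Therefore
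\begin{equation}\label{std}
\|S(Y)\|_2\leq\inf_\sigma\|\Phi^*(Y)-(\Tr Y\sigma)I\|\leq2r_\Phi\|Y\|.
\end{equation}
Splitting a general $Y$ into real and imaginary parts gives $\|S\|\leq4r_\Phi$. Similarly, $\|T\|\leq4r_\Psi$.

Let $\Lambda$ be a contraction on $\H_B\otimes\H_{B'}$ with blocks $\Lambda_{ba}=\langle b|\Lambda|a\rangle$, and let $e_{ba}=|b\rangle\langle a|$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Bigl|\Tr\Lambda\sum_GP_aXP_b\Bigr|&=\Bigl|\sum_G\Tr X(e_{ba}\otimes\Lambda_{ba})\Bigr|\\
&\leq\Bigl(\sum_G\|S(e_{ba})\|_2^2\Bigr)^{1/2}\Bigl(\sum_G\|T(\Lambda_{ba})\|_2^2\Bigr)^{1/2}.
\end{align*}
Both $\sum_Ge_{ba}^*e_{ba}$ and $\sum_Ge_{ba}e_{ba}^*$ are at most $mI$. Each block row and each block column of $\Lambda$ is a contraction, so both $\sum_G\Lambda_{ba}^*\Lambda_{ba}$ and $\sum_G\Lambda_{ba}\Lambda_{ba}^*$ are at most $nI$. By (\ref{GT}) the two factors are at most $4r_\Phi\sqrt{2m}$ and $4r_\Psi\sqrt{2n}$. $\square$\medskip

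The second lemma converts trace norm into entropy without a dimension factor. A bound linear in $\|Y\|_1$ already follows from the two-state inequality of \cite{BH}. The dependence on $\Tr\tau_2$ is needed for oscillators.

\begin{lemma}\label{block}
If $\tau=\left[\begin{smallmatrix}\tau_1&Y\\Y^*&\tau_2\end{smallmatrix}\right]$ is a positive semidefinite matrix, then
$$
H(\tau\|\tau_1\oplus\tau_2)\leq F(\Tr\tau_2,\|Y\|_1).
$$
\end{lemma}

\emph{Proof.} Restricting to the supports, we may assume that $\tau_1=\mathrm{diag}(\alpha_s)$ and $\tau_2=\mathrm{diag}(\beta_t)$ are invertible. Positivity of $\tau$ means that $Y=\tau_1^{1/2}Z\tau_2^{1/2}$ with $\|Z\|\leq1$. By (\ref{BKM}) and (\ref{scalar}),
\begin{align*}
H(\tau\|\tau_1\oplus\tau_2)&\leq4\sum_{s,t}|Z_{st}|^2\beta_t\log\bigl(1+\sqrt{\alpha_s/\beta_t}\bigr)\\
&=\sum_{s,t}F\bigl(|Z_{st}|^2\beta_t,\,|Z_{st}|^2\sqrt{\alpha_s\beta_t}\bigr).
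\end{align*}
The first arguments sum to $\Tr Z^*Z\tau_2\leq\Tr\tau_2$, and the second arguments sum to $\Tr Z^*Y\leq\|Y\|_1$. It remains to use superadditivity and monotonicity of $F$. $\square$\medskip

The $\ell$-mode oscillator has the Hamiltonian $H_B=\sum_{i=1}^\ell\hbar\nu_i(a_i^+a_i+\frac12)$ with frequencies $\nu_i>0$. Its eigenvalues $E_0\leq E_1\leq\dots$, counted with multiplicity, satisfy
\begin{equation}\label{levels}
E_a\asymp(a+1)^{1/\ell}.
\end{equation}

\begin{property}\label{main}
Let $\omega=\Phi\otimes\Psi(\rho)$, where $\Psi$ is an arbitrary channel.

\emph{A)} If $\dim\H_B=d$, then $\delta(\omega)\leq\min\{\log d,\,L(200\,dr_\Phi r_\Psi)\}$.

\emph{B)} If $B$ is the $\ell$-mode oscillator and $\Tr H_B\omega_B<\infty$, then
$$
\delta(\omega)\leq c\,(\Tr H_B\omega_B)^{\ell/(\ell+1)}(r_\Phi r_\Psi)^{1/(\ell+1)}.
$$
\end{property}

\emph{Proof.} Put $\eta=32r_\Phi r_\Psi$. Since $P_aXP_b=P_a\omega P_b$ for $a\neq b$, Lemma \ref{pattern} gives
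\begin{equation}\label{offdiag}
\Bigl\|\sum_GP_a\omega P_b\Bigr\|_1\leq\eta\sqrt{mn}
\end{equation}
whenever $G$ contains no pair $(a,a)$. If $\eta=0$, then $\delta(\omega)=0$, so let $\eta>0$.

The argument below uses only (\ref{offdiag}) and the inequalities $\Tr P_a\omega\leq\lambda_a$. Both are preserved when $\omega$ is compressed by a projector $\sum_{a<N}|a\rangle\langle a|\otimes Q$ with $Q$ of finite rank, and such compressions commute with $\Delta$. By lower semicontinuity of the relative entropy we may therefore assume that $\omega$ is a finite positive semidefinite matrix of trace at most one.

We measure the index $a$ one binary digit at a time. Let $\Delta_i$ be the pinching associated with the partition of the indices into the intervals $[k2^i,(k+1)2^i)$, $k\geq0$. Then $\Delta_0=\Delta$ and $\Delta_i(\omega)=\omega$ for large $i$. So
$$
\delta(\omega)=\sum_{i\geq0}\delta_i,\qquad\delta_i=H(\Delta_{i+1}(\omega)\|\Delta_i(\omega)),
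$$
because each of these relative entropies is a difference of entropies.

Split every interval of length $2^{i+1}$ into halves, and group all left halves together and all right halves together. This presents $\Delta_{i+1}(\omega)$ as a $2\times2$ block matrix with diagonal part $\Delta_i(\omega)$. In particular $\Delta_{i+1}(\omega)\leq2\Delta_i(\omega)$, so $\delta_i\leq\log2$.\smallskip

A) The bound $\log d$ follows from $\omega\leq d\Delta(\omega)$. The off-diagonal block of $\Delta_{i+1}(\omega)$ satisfies (\ref{offdiag}) with $m=2^i$ and $n=d$. By Lemma \ref{block} and (\ref{F-theta}) with $\theta=1$, we have $\delta_i\leq4\eta\sqrt{2^id}$. Also $\delta_i=0$ if $2^i\geq d$. Hence, with $z=200\,dr_\Phi r_\Psi\geq4\eta d/\log2$,
$$
\delta(\omega)\leq\log2\sum_{k\geq0}\min\{1,z2^{-k/2}\}.
$$
For $z\leq1$ the sum is less than $3.5z$. For $z>1$ at most $2\log_2z+1$ terms are equal to $1$, and the others add up to less than $3.5$. In both cases $\delta(\omega)\leq L(z)$.\smallskip

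B) For $j\geq0$ let $J_j=[2^j,2^{j+1})$ and $w_j=\sum_{a\in J_j}\lambda_a$. The right half of each interval of length $2^{i+1}$ lies in a single $J_j$ with $j\geq i$. Grouping the intervals by this $j$ decomposes $\Delta_{i+1}(\omega)$ into a direct sum of $2\times2$ block matrices. In the $j$-th summand the second diagonal block has trace at most $w_j$, and the off-diagonal block satisfies (\ref{offdiag}) with $m=2^i$ and $n=2^j$. By Lemma \ref{block},
$$
\delta(\omega)\leq\Sigma(\eta),\qquad\text{where}\quad\Sigma(\eta)=\sum_{0\leq i\leq j}F\bigl(w_j,\eta2^{(i+j)/2}\bigr).
$$

Since the $\lambda_a$ are nonincreasing, $\sum_a\lambda_aE_a\leq\Tr H_B\omega_B$. So (\ref{levels}) gives $w_j\leq\kappa2^{-j/\ell}$ with $\kappa=c\Tr H_B\omega_B$. Define $n_*>0$ by $\eta n_*=\kappa n_*^{-1/\ell}$. Applying (\ref{F-theta}) and summing over $i$, we see that the terms with a given $j$ contribute at most
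$$
c_\theta\,(\kappa2^{-j/\ell})^{1-\theta}(\eta2^j)^\theta=c_\theta\,\eta n_*\,(2^j/n_*)^{\theta-(1-\theta)/\ell},
$$
where $c_\theta$ depends only on $\theta$. Take $\theta=1$ if $2^j\leq n_*$ and $\theta=1/(2\ell+2)$ otherwise. The last exponent is then $1$ and $-1/(2\ell)$ respectively. Summing the two geometric series, we obtain for every $\eta>0$
\begin{equation}\label{Sigma}
\Sigma(\eta)\leq c\,\eta n_*=c\,\kappa^{\ell/(\ell+1)}\eta^{1/(\ell+1)}.\qquad\square
\end{equation}

\subsection{The Holevo quantity and the mutual information}

The next lemma is Shor's argument for entanglement-breaking channels \cite{Shor}, with the entropy of the measurement kept as an error term.

\begin{lemma}\label{chi}
Let $\{p_i,\rho_i\}$ be an ensemble of states of $AA'$ with average $\bar\rho$, such that $\Phi(\bar\rho_A)$ and $\Psi(\bar\rho_{A'})$ have finite entropy. Let $\omega_i=\Phi\otimes\Psi(\rho_i)$. Then there are ensembles $\mu$ and $\mu'$ with average states $\bar\rho_A$ and $\bar\rho_{A'}$ such that
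$$
\chi(\{p_i,\omega_i\})\leq\chi(\Phi(\mu))+\chi(\Psi(\mu'))+\sum_ip_i\delta(\omega_i).
$$
\end{lemma}

\emph{Proof.} Let $\lambda_{ia}$ and $|a_i\rangle$ be the nonzero eigenvalues and the eigenvectors of $(\omega_i)_B$. Define states $\rho_{ia}$ of $A'$ by $\lambda_{ia}\rho_{ia}=\Tr_A[(\Phi^*(|a_i\rangle\langle a_i|)\otimes I)\rho_i]$. Computing the entropy of the dephased state gives
$$
H(\omega_i)+\delta(\omega_i)=H(\Phi((\rho_i)_A))+\sum_a\lambda_{ia}H(\Psi(\rho_{ia})).
$$
By subadditivity, $H(\sum_ip_i\omega_i)\leq H(\Phi(\bar\rho_A))+H(\Psi(\bar\rho_{A'}))$. Subtracting the average of the first relation from the second proves the lemma with $\mu=\{p_i,(\rho_i)_A\}$ and $\mu'=\{p_i\lambda_{ia},\rho_{ia}\}$. $\square$

\begin{lemma}\label{mi}
Let $\omega=\Phi\otimes\id_R(\rho)$. There are numbers $s_a\geq0$ with $\sum_as_a^2\leq4r_\Phi^2$ such that
$$
I(B\!:\!R)_\omega\leq\delta(\omega)+\tfrac12\sum_aF(\lambda_a,s_a).
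$$
\end{lemma}

\emph{Proof.} Let $M_a=\Phi^*(|a\rangle\langle a|)$. Its mean in the state $\rho_A$ is $\lambda_a$, and we let $s_a$ be its standard deviation. Applying (\ref{std}) to finite sums $Y=\sum_a\pm|a\rangle\langle a|$ and averaging the square over the signs gives $\sum_as_a^2\leq4r_\Phi^2$.

The state $\omega_B\otimes\omega_R$ is invariant under $\Delta$. So the conditional expectation property of the relative entropy \cite[Ch.5]{OP} gives
$$
I(B\!:\!R)_\omega=\delta(\omega)+\sum_a\lambda_aH(\omega_R^a\|\omega_R),\qquad\lambda_a\omega_R^a=\Tr_A[(M_a\otimes I)\rho].
$$
Let $\pi$ be the spectral distribution of $M_a$ in $\rho_A$. The map $f\mapsto\Tr_A[(f(M_a)\otimes I)\rho]$ is a classical-quantum channel on $L^1(\pi)$. It takes the densities $t/\lambda_a$ and $1$ to $\omega_R^a$ and $\omega_R$. By monotonicity of the relative entropy and Jensen's inequality,
$$
H(\omega_R^a\|\omega_R)\leq\log\int\frac{t^2}{\lambda_a^2}\,\pi(dt)=\log\Bigl(1+\frac{s_a^2}{\lambda_a^2}\Bigr)\leq2\log\Bigl(1+\frac{s_a}{\lambda_a}\Bigr).\quad\square
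$$

\section{Upper and lower bounds for the capacities}

\subsection{Finite-dimensional channels}

For $d\geq2$ and $r\in(0,1]$ let $\F(d,r)$ be the class of channels with an input of any finite dimension, output dimension $d$ and $r_\Phi\leq r$.

\begin{property}\label{two}
\emph{A)} If $\Phi$ and $\Psi$ are finite-dimensional channels and $\Phi$ has output dimension $d$, then
\begin{equation}\label{gap}
C_\chi(\Phi\otimes\Psi)\leq C_\chi(\Phi)+C_\chi(\Psi)+L(200\,dr_\Phi r_\Psi).
\end{equation}

\emph{B)} If $r\leq d^{-1/2}$, then
$$
\sup_{\Phi\in\F(d,r)}C_\chi(\Phi\otimes\Phi)\asymp r\log d+dr^2.
$$
If in addition $r\geq11e^{-d/1000}$, then
$$
\frac{dr^2}{250}\leq\sup_{\Phi\in\F(d,r)}\bigl[C_\chi(\Phi\otimes\Phi)-2C_\chi(\Phi)\bigr]\leq800\,dr^2.
$$

\emph{C)} The supremum of $C_\chi(\Phi\otimes\Phi)/C_\chi(\Phi)$ over the nonconstant channels in $\F(d,1)$ lies between $d/300$ and $401d$.
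\end{property}

\emph{Proof.} Part A follows from Lemma \ref{chi} and Proposition \ref{main}A. Since $L(z)\leq4z$, it gives
\begin{equation}\label{gap+}
C_\chi(\Phi\otimes\Phi)\leq2C_\chi(\Phi)+800\,dr_\Phi^2.
\end{equation}

Audenaert's inequality \cite{Aud} bounds the Holevo quantity of $n$ states by $\log n$ times their trace distance diameter. In computing $C_\chi(\Phi)$ we may take $n\leq d^2$, because fixing the average output imposes $d^2$ linear equations on the probabilities and makes the Holevo quantity affine in them. So $C_\chi(\Phi)\leq4r_\Phi\log d$. Together with (\ref{gap+}) this proves the upper bounds in B.

The formula $C_\chi(\Phi)=\min_\sigma\max_\rho H(\Phi(\rho)\|\sigma)$ \cite{SW} and Pinsker's inequality give $2r_\Phi^2\leq C_\chi(\Phi)$. By (\ref{gap+}) the ratio in C is at most $2+400d\leq401d$.

The lower bounds are proved in Examples \ref{classical} and \ref{free}. $\square$

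\begin{example}\label{classical}
For $n\geq2$ and $p\in(0,1]$ consider the classical channel
$$
\Phi(\rho)=(1-p)|0\rangle\langle0|+p\sum_{a=0}^{n-1}\langle a|\rho|a\rangle|a\rangle\langle a|.
$$
Clearly $r_\Phi\leq p$. For a uniformly distributed input letter, the output is nonzero with probability at least $p/2$, and it then identifies the letter. So $C_\chi(\Phi)\geq\frac p2\log n$. With $n=d$ and $p=r$ this accounts for the term $r\log d$ in Proposition \ref{two}B.
\end{example}

The main example is built from channels complementary to mixed-unitary ones, as in \cite{Has}, joined by an input switch as in \cite{FW}. Its one-use behaviour is controlled by Haagerup's inequality, following Collins \cite{Col}. The next lemma is a two-factor variant of the estimates for products of free groups in \cite{CY,Wang}.

\begin{lemma}\label{unitaries}
For any $k,K\geq1$ there are unitary matrices $U_1,\dots,U_k$ and $V_1,\dots,V_K$ such that the family $\{W_x\}$ consisting of all $U_i\otimes I$ and all $I\otimes V_j$ satisfies
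$$
\Bigl\|\sum_{x\neq y}a_{xy}W_x^*W_y\Bigr\|\leq8\|a\|_2,\qquad\Bigl\|\sum_{x\neq y}a_{xy}W_xW_y^*\Bigr\|\leq8\|a\|_2
$$
for all complex matrices $a=(a_{xy})$.
\end{lemma}

\emph{Proof.} Let $u_1,u_2,\dots$ be the generators of a free group in its regular representation. We use three known facts.
\begin{itemize}
\item A linear combination of distinct reduced words of length $n$ with coefficient vector $a$ has norm at most $(n+1)\|a\|_2$ \cite{Ha79}.
\item For matrices $b_j$ we have $\|\sum_jb_j\otimes u_j\|\leq2(\sum_j\|b_j\|^2)^{1/2}$ \cite{HP}.
\item The norm of a fixed polynomial with matrix coefficients in independent Haar unitaries and their adjoints converges almost surely, as their size grows, to the norm of the same polynomial in the $u_j$ \cite[Th.1.5, Cor.2.3]{CM}.
\end{itemize}
By equicontinuity, this convergence is uniform on the unit sphere of any finite-dimensional space of polynomials.

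By the first and third facts we can fix the $U_i$ so that $\|\sum_ia_iU_i\|\leq2.1\|a\|_2$, and so that $\sum_{i\neq i'}a_{ii'}U_i^*U_{i'}$ and $\sum_{i\neq i'}a_{ii'}U_iU_{i'}^*$ have norms at most $3.1\|a\|_2$. The second fact then gives $\|\sum_{i,j}a_{ij}U_i^*\otimes u_j\|\leq4.2\|a\|_2$.

So we can choose $V_j$ which satisfy the same two bounds with constant $3.1$, and also $\|\sum_{i,j}a_{ij}U_i^*\otimes V_j\|\leq4.3\|a\|_2$. Taking adjoints gives the last bound for $U_i\otimes V_j^*$. Each sum in the lemma splits into four sums of these types, and $2\cdot3.1^2+2\cdot4.3^2<64$. $\square$

\begin{example}\label{free}
Take the unitaries $W_x$ of Lemma \ref{unitaries}, acting on a space $\mathcal K$, and let $0<p\leq\frac12$. Call $x$ an index of the first kind if $W_x=U_i\otimes I$, and of the second kind otherwise. Put $q_x=(1-p)/k$ for the first kind and $q_x=p/K$ for the second. Define three families of unitaries:
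$$
W_x^0=W_x,\qquad W_x^\pm=\begin{cases}W_x^{\mathsf T}&\text{for the first kind,}\\ \pm W_x^{\mathsf T}&\text{for the second kind.}\end{cases}
$$
For $s\in\{0,+,-\}$ the isometry $\psi\mapsto\sum_x\sqrt{q_x}\,|x\rangle\otimes W_x^s\psi$ defines a channel
$$
\Phi_s(\rho)=\sum_{x,y}\sqrt{q_xq_y}\,\Tr\bigl[W_x^s\rho(W_y^s)^*\bigr]\,|x\rangle\langle y|.
$$
Let $\Phi$ be the channel from $\mathbb C^3\otimes\mathcal K$ to $\mathbb C^{k+K}$ that measures $s$ in the first factor, applies $\Phi_s$ to the second and discards $s$.\smallskip

\textbf{One use.} By Lemma \ref{unitaries}, duality and convexity, every output of $\Phi$ has the form
\begin{equation}\label{outputs}
\sigma+\sum_{x\neq y}\sqrt{q_xq_y}\,t_{xy}|x\rangle\langle y|,\qquad\sigma=\mathrm{diag}(q_x),\quad\sum_{x\neq y}|t_{xy}|^2\leq64.
\end{equation}
For $s=\pm$ we use here that $(W_y^{\mathsf T})^*W_x^{\mathsf T}=(W_xW_y^*)^{\mathsf T}$.\smallskip

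\textbf{Two uses.} Set the first switch to $0$ and the second to $+$ or $-$, according to the bit to be sent. Put the standard maximally entangled vector $\Omega$ into $\mathcal K\otimes\mathcal K$. We have $(W_x\otimes W_y^{\mathsf T})\Omega=(W_xW_y\otimes I)\Omega$, and unitaries of different kinds commute.

Let $\mathcal M$ be the span of the vectors $|x,y\rangle$ with $x$ and $y$ of different kinds. The component of the purified output in $\mathcal M\otimes\mathcal K\otimes\mathcal K$ is
$$
\sum_{x\text{ first},\ y\text{ second}}\sqrt{q_xq_y}\,\bigl(|y,x\rangle\pm|x,y\rangle\bigr)\otimes(W_xW_y\otimes I)\Omega,
$$
and its squared norm is $2p(1-p)$. The receiver projects onto the symmetric part of $\mathcal M$, its antisymmetric part, or $\mathcal M^\perp$. This gives a binary erasure channel, so\footnote{For $k=1$ this identification of pairs of branches is of the same type as the merging of one-jump outcomes used in \cite{LN} for low-noise channels.}
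\begin{equation}\label{BEC}
C_\chi(\Phi\otimes\Phi)\geq2p(1-p)\log2\geq p\log2.
\end{equation}

\textbf{The case $k=1$.} Split the sum in (\ref{outputs}) into two parts. The terms involving the single index of the first kind form a matrix with eigenvalues $\pm v$ and $0$, where $v^2\leq32p/K$. The other terms form a $K\times K$ matrix of Hilbert--Schmidt norm at most $8p/K$. Hence
\begin{equation}\label{radius}
r_\Phi\leq\sqrt{32p/K}+4p/\sqrt K\leq10\sqrt{p/K}.
\end{equation}
By (\ref{BKM}), (\ref{scalar}) and (\ref{outputs}),
$$
C_\chi(\Phi)\leq\max_\rho H(\Phi(\rho)\|\sigma)\leq128\,\frac pK\log\bigl(1+\sqrt{K/p}\bigr).
$$
Given $r\leq d^{-1/2}$, take $K=d-1$ and $p=Kr^2/100$. Then $\Phi\in\F(d,r)$ and
$$
C_\chi(\Phi\otimes\Phi)\geq\frac{\log2}{100}(d-1)r^2,\qquad C_\chi(\Phi)\leq1.28\,r^2\log(1+10/r).
$$
The first inequality accounts for the term $dr^2$ in Proposition \ref{two}B. If $r\geq11e^{-d/1000}$, then $\log(1+10/r)\leq d/1000$ and $d>2000$. So the additivity gap is at least $dr^2/250$.\smallskip

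\textbf{The case $k=K$, $p=\frac12$.} Here $d=2K$ and $\sigma=I/d$. By (\ref{BKM}), (\ref{outputs}) and (\ref{BEC}),
$$
r_\Phi\leq4/\sqrt d,\qquad C_\chi(\Phi)\leq64/d,\qquad C_\chi(\Phi\otimes\Phi)\geq\tfrac12\log2.
$$
The last inequality shows that $\Phi$ is not constant, and the ratio of the two capacities is at least $d/185$. For odd $d$ we use the example in dimension $d-1$. This proves the lower bound in Proposition \ref{two}C. $\square$
\end{example}

With entanglement assistance the critical radius drops from $d^{-1/2}$ to $d^{-1}$, and the answer can be found for all $r$.

\begin{property}\label{ea}
For all $d\geq2$ and $r\in(0,1]$ the quantity $M=\sup_{\Phi\in\F(d,r)}\Cea(\Phi)$ satisfies
$$
M\asymp\log(1+rd)\qquad\text{and}\qquad|M-2\log(1+rd)|\leq c.
$$
\end{property}

\emph{Proof.} Apply Lemma \ref{mi} and Proposition \ref{main}A with $\Psi=\id_R$, for which $r_\Psi\leq1$. Since $\sum_as_a\leq2r\sqrt d$, superadditivity of $F$ gives
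$$
M\leq\min\{\log d,\,L(200\,rd)\}+2\log(1+2r\sqrt d).
$$
If $r\sqrt d\geq1$, this is at most $2\log(3rd)$. Otherwise the last term is at most $4\min\{1,rd\}$. In both cases $M\leq L(200\,rd)+4\min\{1,rd\}$, which implies both upper bounds.

Example \ref{WH} below (or Example \ref{classical} if $d=2$) gives $M\geq c\min\{1,rd\}$. Example \ref{random} gives $M\geq2\log(rd)-c$. Together these imply both lower bounds. $\square$

\begin{example}\label{WH}
For $K\geq2$ and $p\in(0,1]$ consider the Werner--Holevo channel \cite{WH} on $\mathbb C^K$ followed by erasure:
$$
\Phi(\rho)=(1-p)|0\rangle\langle0|\,\oplus\,p\,\frac{I-\rho^{\mathsf T}}{K-1}.
$$
Taking $\sigma=\Phi(I/K)$ shows that $r_\Phi\leq p/K$. For the maximally entangled input, the unerased output is maximally mixed on the antisymmetric subspace. So $\Cea(\Phi)\geq p\log\frac{2K}{K-1}\geq p\log2$. For $d\geq3$ take $K=d-1$ and $p=\min\{1,rK\}$.
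\end{example}

\begin{example}\label{random}
We use the concentration argument for randomizing maps \cite{HLSW} with a large input. Let $V:\mathbb C^N\to\mathbb C^d\otimes\mathbb C^n$ be a Haar random isometry and $\Phi(\rho)=\Tr_{\mathbb C^n}V\rho V^*$. By L\'evy's lemma \cite{AS} there is an absolute constant $c_0\in(0,1]$ such that, for a fixed unit vector $\psi$ and a fixed Hermitian contraction $Y$,
$$
\Pr\bigl\{|\langle\psi|\Phi^*(Y)|\psi\rangle-d^{-1}\Tr Y|>r/2\bigr\}\leq2e^{-c_0dnr^2}.
$$
Take a $\frac14$-net of unit vectors of size at most $9^{2N}$, and a $\frac12$-net of Hermitian contractions of size at most $5^{d^2}$. Put $N=\lfloor c_0dnr^2/5\rfloor$. Since $2\log9<5$, the deviation is at most $r/2$ on the product of the nets with probability tending to $1$ as $n\to\infty$. Passing from each net to the whole set costs a factor $2$, so on this event $r_\Phi\leq r$.

By convexity, the expectation of $\Tr\Phi(I/N)^2$ is at most the mean purity of a marginal of a random pure state. The latter equals $\frac{d+n}{dn+1}\leq\frac2d$ for $n\geq d$. So $H(\Phi(I/N))\geq\log(d/4)$ with probability at least $\frac12$.

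For large $n$ both events occur for some $V$. The environment has dimension $n$, so the maximally entangled input gives
$$
\Cea(\Phi)\geq\log N+\log(d/4)-\log n\geq2\log(rd)-c.\quad\square
$$
\end{example}

By (\ref{sandwich}), Propositions \ref{two}B and \ref{ea} imply the following.

\begin{corollary}\label{C}
For all $d\geq2$ and $r\in(0,1]$,
$$
c^{-1}\min\{1,dr^2\}\leq\sup_{\Phi\in\F(d,r)}C(\Phi)\leq c\log(1+rd).
$$
The ratio of this supremum to $r\log d+g(r)$ tends to infinity whenever $rd/\log d\to\infty$ and $r\log d\to0$. At $r=d^{-1/2}$ it is at least $c^{-1}\sqrt d/\log d$.
\end{corollary}

The last two claims use that $g(r)\leq cr\log d$ for $r\geq1/d$.

\begin{remark}
For radii well below $1/d$, the order of (\ref{Sh-1}) survives for long blocks. Lemma \ref{pattern} with $m=n=d$ gives $r_{\Phi\otimes\Psi}\leq r_\Phi+r_\Psi+16\,dr_\Phi r_\Psi$. If $16\,Ndr_\Phi\leq1$, induction yields $r_{\Phi^{\otimes j}}\leq e\,jr_\Phi$ for $j\leq N$. Applying (\ref{gap}) with $\Psi=\Phi^{\otimes j}$ for $j=1,\dots,N-1$, we obtain
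$$
N^{-1}C_\chi(\Phi^{\otimes N})\leq C_\chi(\Phi)+400e\,Ndr_\Phi^2\leq C_\chi(\Phi)+70\,r_\Phi.
$$
\end{remark}

\subsection{Infinite-dimensional channels with energy constraints}

Let $B$ be the $\ell$-mode oscillator and fix $E_*>E_0$. Following \cite[Pr.4]{Sh}, consider a channel $\Phi:A\to B$, an input Hamiltonian $H_A\geq0$ and a number $E$ such that
\begin{equation}\label{energy}
\Tr H_A\rho\leq E\quad\text{implies}\quad\Tr H_B\Phi(\rho)\leq E_*.
\end{equation}
We assume that some state satisfies the input constraint. Let $\G(r)$ be the class of all such triples $(\Phi,H_A,E)$ with $r_\Phi\leq r$.

The capacities $C_\chi(\Phi,E)$ and $\Cea(\Phi,E)$ are given by the suprema in Section 1, restricted to inputs of average energy at most $E$ \cite{Hol,HS}. For two uses the total input energy is at most $2E$. The constrained classical capacity $C(\Phi,E)$ satisfies the analogue of (\ref{sandwich}).

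\begin{property}\label{osc}
For $0<r\leq\frac12$, with constants depending only on $H_B$ and $E_*$,
\begin{align}
\sup_{\G(r)}C_\chi(\Phi\otimes\Phi,2E)&\asymp r\log(1/r)+r^{2/(\ell+1)},\label{osc-2}\\
\sup_{\G(r)}\Cea(\Phi,E)&\asymp r^{1/(\ell+1)}.\label{osc-ea}
\end{align}
The lower bounds are attained by channels with finite-dimensional input, all of whose outputs have energy at most $E_*$.
\end{property}

\emph{Proof.} Let $\sigma$ be the output of any state satisfying the input constraint. Its energy is at most $E_*$, and every output is within trace distance $2r$ of it. So \cite[Pr.4]{Sh}, with its free parameter $t$ equal to $\frac12$, gives
\begin{equation}\label{Sh-2}
C_\chi(\Phi,E)\leq c\,r\log(1/r).
\end{equation}

Let $\{p_i,\rho_i\}$ be an admissible ensemble for two uses, with average $\bar\rho$. The state $\frac12(\bar\rho_A+\bar\rho_{A'})$ has energy at most $E$. By (\ref{energy}) both average outputs have energy at most $2E_*$, and hence finite entropy. So Lemma \ref{chi} applies.

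The equal mixture of the ensembles $\mu$ and $\mu'$ from that lemma is admissible for one use. By concavity of the entropy, $\chi(\Phi(\mu))+\chi(\Phi(\mu'))\leq2C_\chi(\Phi,E)$. The bound in Proposition \ref{main}B is concave in the energy, so we can average it over $i$. This gives
$$
C_\chi(\Phi\otimes\Phi,2E)\leq2C_\chi(\Phi,E)+c\,r^{2/(\ell+1)}.
$$
With (\ref{Sh-2}) it proves the upper bound in (\ref{osc-2}).

For (\ref{osc-ea}) we use Lemma \ref{mi} and the notation from the proof of Proposition \ref{main}B. We have $s_0\leq2r$ and $\sum_{a\in J_j}s_a\leq2r\,2^{j/2}$. By superadditivity of $F$ and (\ref{Sigma}),
$$
I(B\!:\!R)_\omega\leq\delta(\omega)+4r+\tfrac12\sum_{j\geq0}F(w_j,2r\,2^{j/2})\leq4r+2\Sigma(32r)\leq c\,r^{1/(\ell+1)}.
$$

To prove the lower bounds, use (\ref{levels}) to choose $c_1\in(0,\frac12]$ such that $c_1K^{-1/\ell}E_K\leq E_*-E_0$ for all $K\geq1$, and put $p=c_1K^{-1/\ell}$. A state supported on the first $K+1$ energy levels, with weight at least $1-p$ on the ground level, has energy at most $E_0+pE_K\leq E_*$.

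In each of the following three channels, all outputs have weight at least $1-p$ on one basis vector. We identify this vector with the ground state and the other $K$ basis vectors with the next energy levels, and take $H_A=0$.
\begin{itemize}
\item Example \ref{classical} with $n=K+1$ and $K=\lceil r^{-\ell}\rceil$. Then $r_\Phi\leq p\leq r$ and $C_\chi(\Phi)\geq\frac p2\log(K+1)\geq c\,r\log(1/r)$.
\item Example \ref{free} with $k=1$ and $K=\lceil(10/r)^{2\ell/(\ell+1)}\rceil$. Then $r_\Phi\leq r$ by (\ref{radius}), and $C_\chi(\Phi\otimes\Phi)\geq p\log2\geq c\,r^{2/(\ell+1)}$ by (\ref{BEC}).
\item Example \ref{WH} with $K=\lceil r^{-\ell/(\ell+1)}\rceil\geq2$. Then $r_\Phi\leq p/K\leq r$ and $\Cea(\Phi)\geq p\log2\geq c\,r^{1/(\ell+1)}$.
\end{itemize}
The first two channels give the lower bound in (\ref{osc-2}), and the third gives the one in (\ref{osc-ea}). $\square$

\begin{corollary}\label{C-osc}
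For $0<r\leq\frac12$,
$$
c^{-1}r^{2/(\ell+1)}\leq\sup_{\G(r)}C(\Phi,E)\leq c\,r^{1/(\ell+1)}.
$$
In particular, for $\ell\geq2$ the bound (\ref{Sh-2}) does not hold for the classical capacity with any constant.
\end{corollary}

\begin{remark}
Two questions remain open. The first is whether long blocks can raise the classical capacity above the two-use order, towards the upper bounds in Corollaries \ref{C} and \ref{C-osc}. The second is the exact order of the largest two-use capacity for $r\gg d^{-1/2}$, which the results above determine only up to a factor $O(\log d)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} G.Aubrun, S.J.Szarek, ``Alice and Bob Meet Banach'', AMS, 2017.

\bibitem{Aud} K.M.R.Audenaert, ``Quantum skew divergence'', J. Math. Phys. 55, 112202 (2014).

\bibitem{BSST} C.H.Bennett, P.W.Shor, J.A.Smolin, A.V.Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem'', IEEE Trans. Inf. Theory 48, 2637--2655 (2002).

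\bibitem{BH} J.Bri\"et, P.Harremo\"es, ``Properties of classical and quantum Jensen--Shannon divergence'', Phys. Rev. A 79, 052311 (2009).

\bibitem{LN} ``Classical capacity of low-noise quantum channels'', arXiv:2612.28529.

\bibitem{Col} B.Collins, ``Haagerup's inequality and additivity violation of the minimum output entropy'', Houston J. Math. 44, 253--261 (2018).

\bibitem{CM} B.Collins, C.Male, ``The strong asymptotic freeness of Haar and deterministic matrices'', Ann. Sci. \'Ec. Norm. Sup\'er. 47, 147--163 (2014); arXiv:1105.4345.

\bibitem{CY} B.Collins, S.-G.Youn, ``Additivity violation of the regularized minimum output entropy'', arXiv:1907.07856.

\bibitem{CLP} W.H.G.Corr\^ea, L.Lami, C.Palazuelos, ``Maximal gap between local and global distinguishability of bipartite quantum states'', IEEE Trans. Inf. Theory 68 (2022).

\bibitem{FW} M.Fukuda, M.M.Wolf, ``Simplifying additivity problems using direct sum constructions'', J. Math. Phys. 48, 072101 (2007).

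\bibitem{GR} L.Gao, C.Rouz\'e, ``Complete entropic inequalities for quantum Markov chains'', Arch. Ration. Mech. Anal. 245, 183--238 (2022).

\bibitem{Ha79} U.Haagerup, ``An example of a nonnuclear $C^*$-algebra, which has the metric approximation property'', Invent. Math. 50, 279--293 (1979).

\bibitem{Ha85} U.Haagerup, ``The Grothendieck inequality for bilinear forms on $C^*$-algebras'', Adv. Math. 56, 93--116 (1985).

\bibitem{HP} U.Haagerup, G.Pisier, ``Bounded linear operators between $C^*$-algebras'', Duke Math. J. 71, 889--925 (1993).

\bibitem{Has} M.B.Hastings, ``Superadditivity of communication capacity using entangled inputs'', Nature Physics 5, 255--257 (2009).

\bibitem{HLSW} P.Hayden, D.Leung, P.W.Shor, A.Winter, ``Randomizing quantum states: constructions and applications'', Commun. Math. Phys. 250, 371--391 (2004).

\bibitem{Hol} A.S.Holevo, ``Quantum Systems, Channels, Information'', De Gruyter, 2012.

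\bibitem{HS} A.S.Holevo, M.E.Shirokov, ``On classical capacities of infinite-dimensional quantum channels'', Probl. Inf. Transm. 49, 15--31 (2013).

\bibitem{LS} D.Leung, G.Smith, ``Continuity of quantum channel capacities'', Commun. Math. Phys. 292, 201--215 (2009).

\bibitem{LTL} Z.-W.Liu, R.Takagi, S.Lloyd, ``Diagonal quantum discord'', J. Phys. A 52, 135301 (2019).

\bibitem{OP} M.Ohya, D.Petz, ``Quantum Entropy and Its Use'', Springer, 1993.

\bibitem{Pis} G.Pisier, ``Grothendieck's theorem, past and present'', Bull. Amer. Math. Soc. 49, 237--323 (2012).

\bibitem{SW} B.Schumacher, M.D.Westmoreland, ``Optimal signal ensembles'', Phys. Rev. A 63, 022308 (2001).

\bibitem{CHI} M.E.Shirokov, ``Tight continuity bounds for the quantum conditional mutual information, for the Holevo quantity and for capacities of quantum channels'', arXiv:1512.09047.

\bibitem{Sh} M.E.Shirokov, ``Upper bounds for the Holevo quantity and their use'', Probl. Inf. Transm. 55, 201--217 (2019).

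\bibitem{Sh+} M.E.Shirokov, ``Upper bounds on the Holevo quantity arising from the fundamental entropic inequality'', arXiv:2506.05335.

\bibitem{Shor} P.W.Shor, ``Additivity of the classical capacity of entanglement-breaking quantum channels'', J. Math. Phys. 43, 4334--4340 (2002).

\bibitem{SG} L.Shou, A.V.Gorshkov, ``A constructive violation of additivity of minimum output von Neumann entropy'', arXiv:2609.23946.

\bibitem{Wang} J.Wang, ``Unbounded Holevo additivity gaps in finite dimensions'', arXiv:2609.18222.

\bibitem{WH} R.F.Werner, A.S.Holevo, ``Counterexample to an additivity conjecture for output purity of quantum channels'', J. Math. Phys. 43, 4353--4357 (2002).

\end{thebibliography}

\end{document}
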